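# Lattice Rules Beyond the Monte Carlo Rate for High-Dimensional Log-Concave Mixed Models with Diagonally Dominant Precision or Decaying Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract:** The likelihood of a generalized linear mixed model is a Gaussian integral whose dimension $d$ grows with the data and whose variables may all be equally important. We treat arbitrary log-concave responses under either of two conditions on the latent field: its precision matrix is uniformly diagonally dominant, or its covariance on a grid is well conditioned and decays at a summable power rate. We combine a product importance density, path sampling, and one randomly shifted lattice rule with a random generating vector. For a prime number $N\ge d$ of points, the mean error of the log-likelihood is at most $C(d/N)^{1/2+c}$. The constants $C$ and $c>0$ depend only on the constant in the covariance condition, and not on the dimension or the data. The exponent can be taken arbitrarily close to $1$ when the correlations are weak enough. Under the same two conditions, an average of Korobov lattice rules approximates the likelihood deterministically to relative error $\epsilon$. Once an approximate mode is known, it uses a number of arithmetic operations and univariate evaluations polynomial in $d$ and $1/\epsilon$. In contrast, for the Poisson time series model with bounded counts, every Gaussian importance density needs exponentially many points.

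**Keywords:** importance sampling; quasi-Monte Carlo; lattice rules; generalized linear mixed models; tractability

**MSC:** 65C05; 65D30; 62J12

## 1. Introduction

In a generalized linear mixed model (GLMM), the observations are conditionally independent given a latent Gaussian field. The likelihood has the form

$$Z=\int_{\mathbb R^d}\prod_{i=1}^d f_i(\omega_i)\,\phi_\Sigma(\omega)\,d\omega, \tag{1}$$

where $\phi_\Sigma$ is the $N(0,\Sigma)$ density and $f_i$ is the conditional likelihood of the $i$th observation. Kuo et al. [1] applied quasi-Monte Carlo (QMC) methods to (1). This application motivated much of the theory of randomly shifted lattice rules for unbounded integrands [2–4]. The survey [5] nevertheless describes these integrals as a problem for which tools are still lacking.

Wang and Zheng [6] studied lattice rules with optimal drift importance sampling (ODIS) and Laplace importance sampling (LapIS). For a Poisson time series of fixed length, they obtained a rate close to $O(N^{-1})$ under an eigenvalue condition. They observed that this condition can fail when $d$ is large. Related results in fixed dimension are given in [7,8]. Dimension-independent bounds, such as [9,10], assume that the influence of successive variables decays summably, and a stationary latent field has no such decay. Numerical filtering [11] and sequential QMC [12] apply to time series with a low-dimensional state, but not to general spatial or network models.

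Outside QMC, Ge, Lee and Lu [13] estimate well-conditioned log-concave integrals with $\tilde O(d^{4/3}\epsilon^{-2})$ gradient queries. They also show that, for general integrands of this kind in high dimension, the exponent $2$ cannot be improved. Any improvement for (1) must therefore use its structure. Deterministic quasi-polynomial algorithms for integrals with weakly interacting factors are given in [14,15]. For systems with finitely many states per site, faster randomized counting and deterministic counting without degree bounds are studied in [16,17].

The contributions of this study are as follows. Assume that the $f_i$ are log-concave and that $\Sigma$ satisfies a uniform diagonal dominance or decay condition (Assumption 2 or 3).

1. One randomly shifted lattice rule with prime $N\ge d$ estimates $\log Z$ with mean error $C(d/N)^{1/2+c}$ (Theorem 3). Independent points give $C(d/N)^{1/2}$. No weights have to be chosen, the $f_i$ need not be continuous, and the bound is uniform in the data.
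2. An explicit average of Korobov lattice rules has deterministic error $Cd^2N^{-c}$ (Theorem 4). Its cost is polynomial in $d$ and $1/\epsilon$ when univariate evaluations count as single operations.
3. Both results hold for every parameter value of the Poisson model in [1,6]. For that model with bounded counts, ODIS and LapIS need $e^{cd}$ points (Theorem 5).

We know of no earlier bound for lattice rules on (1) that has both a rate better than Monte Carlo and polynomial dependence on $d$ without decaying variables. We obtain the full rate $N^{-1+\epsilon}$ only for weak correlations (Corollary 1). For strong correlations, the gain $c$ that we prove is small.

Several ingredients are known. We use path sampling [18], a Gaussian auxiliary variable sampler [19], Markov chains driven by QMC points [20], and random generating vectors [10,21]. The deterministic part uses unions of Korobov lattices [22], analytic interpolation [23], and sandwiching approximations [24]. The main new step is to show that the mixed derivatives of the resulting integrand are summable against a small geometric factor. This is too weak for the usual weighted-space bounds, but it still implies an algebraic gain over Monte Carlo.

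Section 2 constructs the estimators. Section 3 proves the error bounds. Section 4 presents case studies, and Section 5 concludes the paper. Two auxiliary lemmas are proved in Appendix A.

## 2. Preliminary

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Scalar maps act on vectors componentwise. For $u\subseteq\{1,\dots,m\}$, the symbol $\partial_u$ denotes one derivative in each variable of $u$. For a matrix $A$, we write $|A|$ for the entrywise absolute value, $\|A\|_2$ for the spectral norm, and $\|A\|_*$ for the largest row or column sum of $|A|$. Thus $\|A\|_2\le\|A\|_*$. Positive constants $c$ and $C$ may change from line to line.

### 2.1. Lattice Rules

Let $N$ be prime. A randomly shifted lattice rule in dimension $m$ uses the points $\{nz/N+\Delta\}$, $0\le n<N$, where the braces denote fractional parts. We take $z$ uniform on $\{1,\dots,N-1\}^m$ and, independently, $\Delta$ uniform on $[0,1)^m$.

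For a deterministic approximation of $I(G)=\int_{[0,1)^m}G$, we average all Korobov lattice rules:

$$\bar I_N(G)=\frac1{N^2}\sum_{a,n=0}^{N-1}G\left(\left\{\frac{n(1,a,\dots,a^{m-1})}{N}\right\}\right).$$

Suppose that $G$ is continuous and periodic, depends on only $l$ coordinates, and has weak derivatives with $|\partial_uG|\le B$ for all $u$. Then

$$|\bar I_N(G)-I(G)|\le 2^lB\,mN^{-1/4}. \tag{2}$$

Indeed, $\bar I_N(e^{2\pi ik\cdot x})$ is the fraction of residues $a$ that are roots of $\sum_jk_ja^{j-1}$ modulo $N$. This is at most $m/N$ unless $k\in N\mathbb Z^m$. For every $k\ne0$, it is therefore at most $mN^{-1/4}\prod_{k_j\ne0}|k_j|^{1/4}$. By the Cauchy–Schwarz inequality and Parseval's identity, the sum of $|\hat G(k)|\prod_{j\in u}|k_j|^{1/4}$ over the $k$ with support $u$ is at most $\|\partial_uG\|_{L^2}$. Summing over $u$ proves (2).

### 2.2. Importance Sampling

Throughout, the $f_i$ are log-concave and not almost everywhere zero. Rescaling $\omega$ by a constant preserves these properties. After such a rescaling, we write

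$$\Sigma=\nu I+(I-W)^{-1},\qquad 0<\nu\le1,\qquad 0\prec W\prec I. \tag{3}$$

Lemma 1 specifies the choice. Let $e^{-U_i}$ be the convolution of $f_i$ with the $N(0,\nu)$ density. Then $U_i$ is smooth and convex, and $Z=\mathbb E\prod_ie^{-U_i(y_i)}$ for $y\sim N(0,(I-W)^{-1})$.

As in ODIS, we center at the mode. Choose $\mu\in\mathbb R^d$ so that

$$V_i(x)=U_i(\mu_i+x)+((I-W)\mu)_i\,x$$

satisfies $|V_i'(0)|\le1$ for all $i$. The exact mode gives $V_i'(0)=0$. Our importance density is the product

$$q(x)=\prod_iq_i(x_i),\qquad q_i=c_i^{-1}e^{-V_i}\phi,\qquad c_i=\int e^{-V_i}\phi .$$

Substituting $y=\mu+x$ gives

$$Z=Z_0\,\mathbb E_q\,e^{x^TWx/2},\qquad Z_0=\det(I-W)^{1/2}e^{-\mu^T(I-W)\mu/2}\prod_ic_i .$$

We introduce the likelihood ratio gradually. For $r\in[0,1]$, let $\pi_r$ be the density proportional to $q(x)e^{r^2x^TWx/2}$. Differentiating the logarithm of its normalizing constant gives the path sampling identity

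$$\log Z=\log Z_0+\int_0^1r\,\mathbb E_{\pi_r}[x^TWx]\,dr. \tag{4}$$

### 2.3. The Estimators

Let $T_i(h,\zeta)$ be the $\Phi(\zeta)$-quantile of the univariate density proportional to $q_i(x)e^{hx}$. Starting from $x^0=0$, define

$$h^t=r^2Wx^{t-1}+rW^{1/2}\xi^t,\qquad x_i^t=T_i(h_i^t,\zeta_i^t),\qquad t=1,\dots,M. \tag{5}$$

For independent standard normal vectors $\xi^t$ and $\zeta^t$, this is the two-block Gibbs sampler for the density proportional to $q(x)\exp(rv^TW^{1/2}x-|v|^2/2)$. The $x$-marginal of that density is $\pi_r$, so $\pi_r$ is invariant.

Collect all the $\xi^t$ and $\zeta^t$ in a vector $\eta\in\mathbb R^m$, where $m=2dM$, and put

$$F(r,\eta)=r\,(x^M)^TWx^M .$$

The randomized estimator of $\log Z$ is the lattice rule with generating vector $(1,z)$:

$$\hat\ell_N=\log Z_0+\frac1N\sum_{n=0}^{N-1}F\left(\frac nN,\ \Phi^{-1}\left(\left\{\frac{nz}N+\Delta\right\}\right)\right). \tag{6}$$

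For an integer $S\ge1$, let $\chi_S(v)$ be $\Phi^{-1}(|2v-1|)$ clipped to $[-S,S]$. The deterministic estimator is

$$\bar\ell_N=\log Z_0+\frac1N\sum_{n=0}^{N-1}\bar I_N\big(F(n/N,\chi_S(\cdot))\big). \tag{7}$$

One evaluation of $F$ uses $O(M)$ matrix–vector products and $dM$ univariate quantiles. We will take $M=O(\log N)$.

## 3. Main Results

We first prove two error bounds for general integrands and then apply them to $F$.

### 3.1. Error Bounds without Coordinate Weights

Let $H$ be smooth on $\mathbb R^m$, with derivatives of polynomial growth. Let $\hat H(k)$, $k\in\mathbb Z^m$, be the Fourier coefficients of $H\circ\Phi^{-1}$, and let $\|\cdot\|_\gamma$ be the $L^\gamma$ norm for the standard Gaussian measure. We consider the conditions

$$\sum_u\rho^{|u|}\|\partial_uH\|_\gamma\le Ad,\qquad \max_j\sum_{u\ni j}\rho^{|u|}\|\partial_uH\|_\gamma\le A. \tag{8}$$

They are invariant under permutations of the coordinates, and $\rho>0$ may be arbitrarily small.

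**Theorem 1.** *Let $0<\delta<1/4$, $\gamma=2/\delta$ and $\rho>0$. There exist $p\in(1,2)$ and $C$, depending only on $\delta$ and $\rho$, such that (8) implies*

$$\sum_{k\in N\mathbb Z^m\setminus\{0\}}|\hat H(k)|^p\le CA^p\,\frac dN\qquad\text{for every integer }N\ge1. \tag{9}$$

*If $\rho$ is at least a constant $\rho_0(\delta)$, one can take $1/p=1-2\delta$.*

**Proof.** Normalize $A=1$ and put $b_u=\rho^{|u|}\|\partial_uH\|_\gamma$. Then $\sum_ub_u\le d$, and $b_u\le1$ for $u\ne\emptyset$. Write $|k|_0$ for the size of the support of $k$.

*A bound that grows with $|k|_0$.* For an integer $l\ne0$,

$$\left|\int_0^{\Phi(x)}e^{-2\pi ilv}\,dv\right|\le\min\{\Phi(-|x|),|l|^{-1}\}\le\Phi(-|x|)^\delta\,|l|^{-1+\delta}.$$

Integrate by parts in each variable of the support $u$ of $k$, and apply Hölder's inequality. Since $\delta>1/\gamma$, the function $\Phi(-|x|)^\delta\phi(x)^{-1/\gamma}$ has Gaussian decay. Hence, for some $a=a(\delta)$,

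$$|\hat H(k)|\le b_u\prod_{j\in u}\frac a\rho\,|k_j|^{-1+\delta}. \tag{10}$$

Set $p_0=1/(1-2\delta)\in(1,2)$. Then $(1-\delta)p_0>1$, so $\lambda=(a/\rho)^{p_0}\sum_{l\ne0}|l|^{-(1-\delta)p_0}$ is finite. By (10),

$$\sum_{k\ne0}\lambda^{-|k|_0}|\hat H(k)|^{p_0}\le\sum_{u\ne\emptyset}b_u^{p_0}\le d. \tag{11}$$

*A bound that decays with $|k|_0$.* Let $E_j$ denote Gaussian integration in coordinate $j$, and let $L_u=\prod_{j\in u}(I-E_j)$. This operator projects onto the frequencies whose support contains $u$. The Gaussian Poincaré inequality in each variable of $u$ gives $\|L_uH\|_2\le\|\partial_uH\|_2$.

Put $\varrho=\rho/2$. For fixed $j$, the operator $\sum_{u\ni j}\varrho^{|u|}L_u$ has Fourier multiplier $\varrho(1+\varrho)^{|k|_0-1}1\{k_j\ne0\}$. Therefore,

$$\sum_{k:\,k_j\ne0}\varrho^2(1+\varrho)^{2|k|_0-2}|\hat H(k)|^2\le\Big(\sum_{u\ni j}2^{-|u|}b_u\Big)^2\le\sum_{u\ni j}2^{-|u|}b_u ,$$

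where the last step uses the second condition in (8). Summing over $j$ and using $|u|2^{-|u|}\le1$ yields

$$\sum_{k\ne0}(1+\varrho)^{2|k|_0}|\hat H(k)|^2\le Cd. \tag{12}$$

*Interpolation.* If $\lambda\le1$, which holds for large $\rho$, then (11) proves (9) for $N=1$ with $p=p_0$. Otherwise, choose $\theta\in(0,1)$ with $\lambda^\theta=(1+\varrho)^{2(1-\theta)}$, and put $p=\theta p_0+2(1-\theta)$. Hölder's inequality applied to (11) and (12) again gives $\sum_{k\ne0}|\hat H(k)|^p\le Cd$.

For general $N$, since $(1-\delta)p>1$, inequality (10) bounds the left side of (9) by $\sum_{u\ne\emptyset}b_u(C'/N)^{|u|}$. This is at most $C'd/N$ when $N\ge C'$. Smaller $N$ are covered by the case $N=1$. $\square$

**Remark 1.** On the class (8), the gain over Monte Carlo must vanish as $\rho\to0$. Let $m=\lceil\log_2(2N)\rceil$, and let $H$ be the centered Gaussian field with covariance $\prod_j(1+\cos2\pi(\Phi(x_j)-\Phi(y_j)))$. Vybíral [25] proved that the covariance matrix of any $N$ values dominates $2^m/N$ times the all-ones matrix. The integral has variance $1$ and covariance $1$ with each value. Its conditional variance given $N$ values is thus at least $1-N2^{-m}\ge1/2$.

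Bernstein's inequality and a union bound over a grid of $(Cm)^m$ points give $\sum_u\rho^{|u|}\sup|\partial_uH|\le Cm2^{m/2}(1+\sqrt{2\pi}\rho)^m$ with probability at least $3/4$. Hence no method has a dimension-independent exponent above $\frac12+\log_2(1+\sqrt{2\pi}\rho)$ on this class. This lower bound concerns the function class, not the particular integral (1).

A deterministic bound needs pointwise rather than mean square control.

**Theorem 2.** *Let $0<\rho\le1$ and let $S\ge1$ be an integer. Put $\|H\|=\sum_u\rho^{|u|}\|\partial_uH\|_\infty$, with suprema over $[-S,S]^m$. Then*

$$|\bar I_N(H\circ\chi_S)-I(H\circ\chi_S)|\le C\|H\|\left(e^{-S^2/16}+m\,e^{CS^2}N^{-1/4}\right),$$

*where $C$ depends only on $\rho$.*

**Proof.** Normalize $\|H\|=1$. Fix an integer $s_0\ge2$ with $\sum_{s>s_0}e^{-s^2/16}\le\rho/2$. We may assume $S>s_0$, since the error is always at most $2$.

Let $P_j^s$ replace the $j$th argument of a function by its value clipped to $[-s,s]$, and put $B_j^s=P_j^s-P_j^{s-1}$. On the cube,

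$$I=P_j^{s_0}+\sum_{s_0<s\le S}B_j^s. \tag{13}$$

A *pattern* $\sigma$ consists of a set $u$ and integers $s_j\in(s_0,S]$ for $j\in u$. Its weight is $w(\sigma)=\sum_{j\in u}s_j^2$, and we write $B_\sigma=\prod_{j\in u}B_j^{s_j}$. For fixed $u$, the choice of $s_0$ gives

$$\sum_\sigma e^{-w(\sigma)/16}\le(\rho/2)^{|u|},\qquad \#\{\sigma:w(\sigma)\le2S^2\}\le e^{S^2/8}(\rho/2)^{|u|}. \tag{14}$$

*Step 1: Large coordinates.* Apply (13) to $H$ for $j=1,\dots,m$ in turn, and stop expanding a term as soon as its weight exceeds $S^2$. The terms that are never stopped add up to $\Psi(1)$, where

$$\Psi(t)=\sum_{w(\sigma)\le S^2}B_\sigma\prod_{j\notin u}\big(P_j^0+t(P_j^{s_0}-P_j^0)\big)H .$$

The stopped terms have distinct patterns, with weights in $(S^2,2S^2]$. Each is an integral of $\partial_uH$ over a box with side lengths $\tau_{s_j}(\eta_j)$, where $\tau_s(x)=\min\{1,(|x|-s+1)_+\}$. Thus

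$$|H-\Psi(1)|\le R:=\sum_{S^2<w(\sigma)\le2S^2}\|\partial_uH\|_\infty\prod_{j\in u}\tau_{s_j}(\eta_j).$$

The mean of $\tau_s\circ\chi_S$ is at most $2\Phi(1-s)\le e^{-s^2/8}$. By (14), $I(R\circ\chi_S)\le e^{-S^2/16}$.

*Step 2: Bounded coordinates.* Let $\Omega$ be the open complex neighborhood of $[0,1]$ of radius $\rho/(2s_0)$. For $t\in\Omega$, let $t_0$ be the nearest point of $[0,1]$. Each factor in the product defining $\Psi(t)$ is the averaging operator $(1-t_0)P_j^0+t_0P_j^{s_0}$ plus $(t-t_0)(P_j^{s_0}-P_j^0)$. Expanding and using (14), we obtain, everywhere on the cube,

$$|\Psi(t)|\le e^{S^2/8}\sum_{u\cap v=\emptyset}(\rho/2)^{|u|+|v|}\|\partial_{u\cup v}H\|_\infty=e^{S^2/8}.$$

Let $g$ map the unit disc conformally onto $\Omega$ with $g(0)=0$, and let $\vartheta=g^{-1}(1)$. Truncate the Taylor series of $\Psi\circ g$ at degree $L$ and evaluate it at $\vartheta$. The result has the form

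$$\tilde H=\sum_{l\le L}a_l\Psi_l,$$

where $\Psi_l$ is the coefficient of $t^l$ in $\Psi$. Since $|g|\le2$, Cauchy's estimates give $|a_l|\le2^l/(1-|\vartheta|)$. They also give $|\Psi(1)-\tilde H|\le e^{S^2/8}|\vartheta|^L/(1-|\vartheta|)$. With $L=\lceil CS^2\rceil$, it follows that

$$|H-\tilde H|\le R+e^{-S^2}. \tag{15}$$

*Step 3: Quadrature.* The function $\tilde H$ is a sum over patterns $\sigma$ and sets $v$ disjoint from $u$, with $|v|\le L$. Its terms are

$$a_{|v|}\,B_\sigma\prod_{j\in v}(P_j^{s_0}-P_j^0)\prod_{j\notin u\cup v}P_j^0\,H .$$

Each term depends on at most $CS^2$ coordinates and is $a_{|v|}$ times an integral of $\partial_{u\cup v}H$ over a box. It varies in coordinate $j\in u$ only where $|\eta_j|<s_j$, and in coordinate $j\in v$ only where $|\eta_j|<s_0$. Moreover, $|\chi_S'|\le6e^{s^2/2}$ where $|\chi_S|<s$.

After composition with $\chi_S$, the term is therefore periodic, with all mixed first derivatives bounded by $e^{CS^2}\|\partial_{u\cup v}H\|_\infty$. Apply (2) to each term and sum, using (14) and $1\le(2/\rho)^L(\rho/2)^{|v|}$. The quadrature error for $\tilde H\circ\chi_S$ is at most $me^{CS^2}N^{-1/4}$. The same argument applies to $R\circ\chi_S$. By (15), the error for $H\circ\chi_S$ is at most the sum of these two errors and $2I(R\circ\chi_S)+2e^{-S^2}$. $\square$

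### 3.2. Error Bounds for the Likelihood

Write $Q=\Sigma^{-1}$ and fix $K\ge1$.

**Assumption 1** (Log-Concavity). *Each $f_i:\mathbb R\to[0,\infty)$ is log-concave and not almost everywhere zero.*

**Assumption 2** (Diagonal Dominance). *For every $i$, we have $Q_{ii}-\sum_{j\ne i}|Q_{ij}|\ge\|Q\|_*/K$.*

**Assumption 3** (Decay). *The indices are distinct points of $\mathbb Z^D$ with $D\le K$. Moreover, $\Sigma\succeq I/K$ and $|\Sigma_{ij}|\le K(1+|i-j|)^{-D-1/K}$.*

We impose Assumption 1 together with either Assumption 2 or Assumption 3. Unless stated otherwise, constants in this subsection depend only on $K$.

Let $G_0(W)=I$. For $t\ge1$, let $G_t(W)$ be the entrywise supremum of $|\Lambda_1W\cdots\Lambda_tW|$ over diagonal matrices $\Lambda_l$ with entries in $[0,1]$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *Rescale so that $\|Q\|_*=1/4$. There is $\nu=\nu(K)$ such that $W=I-Q(I-\nu Q)^{-1}$ satisfies (3) and*

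$$\|W\|_*\le2,\qquad\|W^{1/2}\|_*\le2,\qquad\|W\|_2\le1-c,\qquad\Gamma:=\sum_{t\ge0}\|G_t(W)\|_*\le C .$$

**Lemma 2.** *We have $|T_i(0,0)|\le3$, and $\partial_hT_i$ and $\partial_\zeta T_i$ take values in $[0,1]$. For some $C_0=C_0(\nu)$ and all $a+a'\ge1$,*

$$|\partial_h^a\partial_\zeta^{a'}T_i|\le C_0^{a+a'}a!\,a'!\quad\text{on }\mathbb R^2 .$$

We use the splitting of Lemma 1 in (6) and (7). The following lemma is the main estimate for the integrand. It is uniform in $M$ and $r$.

**Lemma 3.** *There is $\rho=\rho(K)\in(0,1]$ with the following property. Let norms be taken with respect to any probability measure on $\mathbb R^m$. Let $1\le\gamma\le\infty$ and $S\ge1$, and suppose that $\|\eta_j\|_{2\gamma}\le S$ for all $j$. Then both $F(r,\cdot)$ and $\partial_rF(r,\cdot)$ satisfy (8) with $A=CS^2$.*

**Proof.** For a nonnegative array $b=(b_{i,u})$, with $1\le i\le d$ and $u\subseteq\{1,\dots,m\}$, define

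$$[b]=\max_i\sum_u\rho^{|u|}b_{i,u}+\max_j\sum_i\sum_{u\ni j}\rho^{|u|}b_{i,u}.$$

Put $(b*b')_{i,u}=\sum_{v\subseteq u}b_{i,v}b'_{i,u\setminus v}$. For a nonnegative matrix $G$ acting on the index $i$, direct summation gives

$$[Gb]\le\|G\|_*[b],\qquad[b*b']\le[b][b']. \tag{16}$$

For an $\mathbb R^d$-valued function $y$, let $[y]_\gamma$ be the norm of the array $\|\partial_uy_i\|_\gamma$. Let $[y]'$ be the norm of the array $\sup_{\mathbb R^m}|\partial_uy_i|$, with the entries for $u=\emptyset$ set to zero. In particular, $[\xi^t]'=[\zeta^t]'=2\rho$. The constants below do not depend on $\rho$ once it is small enough.

*Step 1: Derivatives of the chain.* We prove by induction that $[x^t]'\le7\Gamma\rho$. If this holds at time $t-1$, then $[h^t]'+[\zeta^t]'\le20\Gamma\rho$. For $u\ne\emptyset$, the chain rule reads

$$\partial_ux_i^t=\sum_{a+a'\ge1}\frac{\partial_h^a\partial_\zeta^{a'}T_i}{a!\,a'!}\sum\ \prod_{l\le a}\partial_{v_l}h_i^t\prod_{l>a}\partial_{v_l}\zeta_i^t, \tag{17}$$

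where the inner sum is over ordered partitions of $u$ into nonempty sets $v_1,\dots,v_{a+a'}$. Put $\Lambda_t=\operatorname{diag}(\partial_hT_i(h_i^t,\zeta_i^t))$ and write (17) as

$$\partial_ux^t=r^2\Lambda_tW\partial_ux^{t-1}+R_u^t .$$

By Lemma 2 and (16), the array of suprema of $R^t$ has norm at most

$$6\rho+\sum_{n\ge2}(20C_0\Gamma\rho)^n\le7\rho$$

for small $\rho$. Here $6\rho$ accounts for the two terms that are linear in the noise. When the recursion is unrolled, the matrix multiplying $R_u^l$ is bounded entrywise by $G_{t-l}(W)$, uniformly in $\eta$. Hence $[x^t]'\le7\Gamma\rho$.

Applying (17) to $\partial_hT_i$ in place of $T_i$ also gives $[\Lambda_t]'\le C\rho$, where $\Lambda_t$ is identified with its diagonal.

*Step 2: Size of the chain.* By the mean value theorem,

$$x^t=\bar\Lambda_tWx^{t-1}+T(rW^{1/2}\xi^t,\zeta^t)$$

for a diagonal $\bar\Lambda_t$ with entries in $[0,1]$. Lemma 2 gives $|T_i(h,\zeta)|\le3+|h|+|\zeta|$. Unrolling yields $\|x_i^t\|_{2\gamma}\le6\Gamma S$. Together with Step 1, this shows that $[x^t]_{2\gamma}\le CS$.

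*Step 3: The path parameter.* The derivative $y^t=\partial_rx^t$ satisfies

$$y^t=\Lambda_t(r^2Wy^{t-1}+g^t),\qquad g^t=2rWx^{t-1}+W^{1/2}\xi^t,$$

and $[g^t]_{2\gamma}\le CS$. Apply Leibniz's rule, separate the term $r^2\Lambda_tW\partial_uy^{t-1}$, and unroll as before. This gives

$$[y^t]_{2\gamma}\le\Gamma\max_{l\le t}\Big(\|W\|_*[\Lambda_l]'\,[y^{l-1}]_{2\gamma}+(1+[\Lambda_l]')\,[g^l]_{2\gamma}\Big). \tag{18}$$

For small $\rho$, the coefficient of $[y^{l-1}]_{2\gamma}$ is at most $1/2$. Hence $[y^t]_{2\gamma}\le CS$.

Finally,

$$F=r\sum_ix_i^M(Wx^M)_i,\qquad\partial_rF=\sum_i(x_i^M+2ry_i^M)(Wx^M)_i .$$

By (16) and Hölder's inequality, the vector of summands has norm $[\,\cdot\,]_\gamma\le CS^2$ in both cases. The two parts of this norm give the two conditions in (8). $\square$

We can now state the convergence rate of the randomly shifted lattice rule.

**Theorem 3.** *Suppose that Assumption 1 and either Assumption 2 or Assumption 3 hold. There exist $p\in(1,2)$, $C$ and $C_1$, depending only on $K$, such that for every prime $N\ge d$ and $M=\lceil C_1\log N\rceil$,*

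$$\mathbb E_z\left[\big(\mathbb E_\Delta|\hat\ell_N-\log Z|^2\big)^{p/2}\right]\le C\,\frac dN. \tag{19}$$

*In particular, $\mathbb E|\hat\ell_N-\log Z|\le C(d/N)^{1/p}$. For all but a fraction $\alpha$ of the generating vectors, the root mean square error over the shift is at most $(Cd/(\alpha N))^{1/p}$.*

**Proof.** Let $\psi(r)=\mathbb EF(r,\eta)$ for standard normal $\eta$. We first bound the bias.

Run (5) with the same noise from an independent $\bar x^0\sim\pi_r$. Each step contracts Euclidean distances by the factor $\|W\|_2\le1-c$. Stationarity and Lemma 2 give

$$(\mathbb E|\bar x^0|^2)^{1/2}\le(1-c)(\mathbb E|\bar x^0|^2)^{1/2}+5\sqrt d .$$

The second moment is finite because $\pi_r$ is strongly log-concave, so it is at most $Cd$. Consequently, $|\psi(r)-r\mathbb E_{\pi_r}[x^TWx]|\le Cd(1-c)^M$. Lemma 3 also gives $|\psi'|\le Cd$. By (4), for $C_1$ large enough,

$$\Big|\log Z_0+\frac1N\sum_{n=0}^{N-1}\psi(n/N)-\log Z\Big|\le C\,\frac dN. \tag{20}$$

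Next, put $H_r=\partial_rF(r,\cdot)$. Since $F(0,\cdot)=0$, the $k$th Fourier coefficient of $\hat\ell_N$ as a function of $\Delta$ is, for $k\ne0$,

$$e_k(z)=\int_0^1\hat H_r(k)\,\frac1N\sum_{rN<n<N}e^{2\pi in\,k\cdot z/N}\,dr .$$

Let $l$ be the distance from $k\cdot z$ to $N\mathbb Z$. The normalized geometric sum has modulus at most $1/\max\{1,l\}$. If $k\notin N\mathbb Z^m$, then $k\cdot z$ takes each residue with probability at most $1/(N-1)$. For any $p>1$, Jensen's inequality therefore gives

$$\mathbb E_z|e_k(z)|^p\le\Big(\frac{C_p}N+1\{k\in N\mathbb Z^m\}\Big)\int_0^1|\hat H_r(k)|^p\,dr .$$

By Lemma 3, Theorem 1 applies to $H_r$ with $\delta=1/8$ and $A=C$. Take $p$ from that theorem and use (9) with both $1$ and $N$. Since $p<2$, Parseval's identity yields

$$\mathbb E_z\big[(\operatorname{Var}_\Delta\hat\ell_N)^{p/2}\big]\le\sum_{k\ne0}\mathbb E_z|e_k(z)|^p\le C\,\frac dN .$$

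Together with (20) and $d\le N$, this proves (19). The remaining statements follow from Jensen's and Markov's inequalities. $\square$

Thus $O(d\epsilon^{-p})$ evaluations of $F$, with $p<2$, give mean error $\epsilon\le1$. The corresponding bound for independent points is $O(d\epsilon^{-2})$.

**Theorem 4.** *Under the assumptions of Theorem 3, there are $c$, $c_1$ and $C$, depending only on $K$, such that for every prime $N$, with $M=\lceil C_1\log N\rceil$ and $S=\lceil c_1\sqrt{\log N}\,\rceil$,*

$$|\bar\ell_N-\log Z|\le Cd^2N^{-c}.$$

**Proof.** Apply Lemma 3 with $\gamma=\infty$ and the uniform measure on $[-S,S]^m$. In the notation of Theorem 2, this gives $\|F(r,\cdot)\|\le CS^2d$.

A standard normal vector leaves the cube with probability at most $me^{-S^2/2}$, and the Gaussian $L^2$ norm of $F(r,\cdot)$ is at most $Cd$. By the Cauchy–Schwarz inequality, clipping changes $\psi(r)$ by at most $CS^2d\sqrt m\,e^{-S^2/4}$. Theorem 2 and (20), which holds for all $N$, now give

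$$|\bar\ell_N-\log Z|\le\frac{Cd}N+CS^2dm\left(e^{-S^2/16}+e^{CS^2}N^{-1/4}\right).$$

Choose $c_1$ so small that $e^{CS^2}=O(N^{1/8})$, and recall that $m=O(d\log N)$. $\square$

**Remark 2.** The estimator (7) uses $N^3$ evaluations of $F$. We count univariate integrals and quantiles as single operations. Once $\mu$ is known, Theorem 4 then computes $Z$ to relative error $\epsilon$ at a cost polynomial in $d$ and $1/\epsilon$, with degree depending on $K$. By contraction, an error $\epsilon'$ in every quantile moves $x^M$ by at most $C\sqrt d\,\epsilon'$, so inverse polynomial accuracy suffices. Since $0\le U_i''\le1/\nu$, gradient descent finds an admissible $\mu$ in $O(\log(2+|U'(0)|))$ steps.

**Corollary 1.** *For every $\epsilon\in(0,1/2)$, there is $\kappa_0>0$ with the following property. Suppose that Assumption 1 holds and that $\|\sigma^{-2}\Sigma-I\|_*\le\kappa_0$ for some $\sigma>0$. Then, for a suitable splitting (3), the conclusions of Theorem 3 hold with $1/p=1-\epsilon$ and constants depending only on $\epsilon$.*

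**Proof.** Rescale so that $\sigma^2=2+8\kappa_0$. For small $\kappa_0$, the matrix $X=\Sigma-2I$ equals $8\kappa_0(I+E)$ with $\|E\|_*\le1/2$. Take $\nu=1$ and $W=X(I+X)^{-1}$. Binomial series give

$$w:=\max\{\|W\|_*,\|W^{1/2}\|_*\}=O(\sqrt{\kappa_0}).$$

In particular, $\Gamma\le2$ and $\|W\|_2\le1/2$ for small $\kappa_0$.

We repeat the proof of Lemma 3 with $\rho=\rho_0(\epsilon/2)$, making $w$ small instead of $\rho$. The induction hypothesis gives $[h^t]'\le16w\rho$. Terms with $a'\ge2$ in (17) vanish, because $\zeta_i^t$ is a single coordinate. The nonlinear terms therefore have norm at most

$$(1+2C_0\rho)\sum_{a\ge1}(16C_0w\rho)^a\le\rho$$

for small $w$, which closes the induction. Likewise, $[\Lambda_t]'$ is bounded in terms of $\rho$. The factor $\|W\|_*\le w$ then makes the coefficient in (18) at most $1/2$. The proof of Theorem 3 now applies with $\delta=\epsilon/2$ and the last statement of Theorem 1. $\square$

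## 4. Case Studies

### 4.1. Poisson Time Series Model

The model of [1,6] is

$$f_i(\omega)=\frac{\exp(y_i(\omega+\beta)-e^{\omega+\beta})}{y_i!},\qquad\Sigma_{ij}=\frac{\sigma^2\kappa^{|i-j|}}{1-\kappa^2},\qquad|\kappa|<1. \tag{21}$$

Part (b) below is an instance of the known degeneracy of importance sampling in high dimension; compare [26]. It covers ODIS and LapIS with any randomly shifted lattice rule.

**Theorem 5.** *Consider the model (21).*

*(a) Theorems 3 and 4 hold with constants depending only on $\kappa$, uniformly in $d$, $\beta$, $\sigma$ and the counts.*

*(b) Suppose that all $y_i\le Y$. Let $\hat Z$ be the importance sampling average over $N$ possibly dependent points, each having the same Gaussian density $g$. Then*

$$\mathbb P(\hat Z\ge Z/2)\le3\sqrt N\,e^{-cd},$$

*where $c>0$ depends only on $\beta$, $\kappa$, $\sigma$ and $Y$.*

**Proof.** For $d\ge2$, the matrix $\sigma^2Q$ is tridiagonal. Its off-diagonal entries are $-\kappa$, and its diagonal entries are $1+\kappa^2$, except for the two end entries, which are $1$. Thus Assumption 2 holds with $K=(1+|\kappa|)^2/(1-|\kappa|)^2$. It holds trivially for $d=1$. This proves (a).

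For (b), let $\pi=Z^{-1}\phi_\Sigma\prod_if_i$. Subadditivity of the square root and Markov's inequality give

$$\mathbb P(\hat Z\ge Z/2)\le\sqrt{2N}\int\sqrt{\pi g}.$$

Jensen's inequality gives $Z\ge e^{-Cd}$, and $f_i\le1$, so $\pi\le e^{Cd}\phi_\Sigma$. Hence $\pi(|\omega|^2>B^2d)\le e^{-2d}$ for a large constant $B$.

Condition on the even coordinates $\omega_e$. Under $\pi$, the odd coordinates are independent, with densities proportional to

$$\exp\big(b_ix-Q_{ii}x^2/2-e^{x+\beta}\big),\qquad b_i=y_i-\sum_{j\ne i}Q_{ij}\omega_j .$$

If $|\omega_e|^2\le B^2d$, at most $d/9$ even coordinates exceed $3B$ in modulus. At least $d/4$ odd sites then have $|b_i|\le C$. Their densities lie in a fixed $L^1$-compact family that is disjoint from the closed set of Gaussian densities. For any member $\pi'$ of this family and any Gaussian density $g'$, we thus have $\int\sqrt{\pi'g'}\le a$ for a fixed $a<1$.

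Under $g$, each odd coordinate is Gaussian given $\omega_e$ and the earlier odd coordinates. Integrating out the odd coordinates from last to first gives a factor of at most $a^{d/4}$. On the event $|\omega_e|^2>B^2d$, we use the Cauchy–Schwarz inequality. Altogether, $\int\sqrt{\pi g}\le a^{d/4}+e^{-d}$. $\square$

Corollary 1 also gives the rate $(d/N)^{1-\epsilon}$ for (21) whenever $2|\kappa|/(1-|\kappa|)\le\kappa_0(\epsilon)$. This condition involves neither $d$ nor the data.

### 4.2. Spatial and Network Models

A proper conditional autoregression on a graph has $\sigma^2Q=\operatorname{diag}(n_i)-\kappa\mathcal A$. Here $\mathcal A$ is the adjacency matrix, the $n_i\ge1$ are the degrees, and $|\kappa|<1$. Assumption 2 holds with

$$K=\frac{(1+|\kappa|)\max_in_i}{(1-|\kappa|)\min_in_i}.$$

For log-concave responses, Theorems 3 and 4 therefore hold uniformly over all graphs with a bounded ratio of degrees. These include grids, expanders and dense graphs.

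Assumption 3 covers a stationary field on $\mathbb Z^D$, observed at any finite set of sites, if its spectral density is bounded below and its covariance is $O(|i-j|^{-\alpha})$ for some $\alpha>D$. This includes Matérn fields at a fixed grid spacing. It also includes fields with power-law correlations and no Markov property.

### 4.3. Binary Responses and Gaussian Probabilities

Logistic and probit responses satisfy Assumption 1, as do indicators of intervals. For $f_i=1_{[a_i,b_i]}$ with $a_i<b_i$, the integral (1) is the probability that an $N(0,\Sigma)$ vector lies in a box. Under Assumption 2 or 3, Theorem 4 approximates this probability deterministically to relative error $\epsilon$, at polynomial cost in the sense of Remark 2. The error bounds are uniform in the box, however small its probability is.

## 5. Conclusions

For log-concave mixed models with a uniformly diagonally dominant precision matrix, or a well-conditioned covariance with summable power decay, a randomly shifted lattice rule estimates the log-likelihood with mean error $C(d/N)^{1/2+c}$. An average of Korobov rules gives a deterministic method of polynomial cost, counting univariate evaluations as single operations. Both results follow from one bound on mixed derivatives that does not rank the variables.

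The constants have not been optimized, and we report no numerical experiments. The best exponent for (1) under strong correlation remains undetermined. Our proofs also use summability of the rows of the covariance, so they do not cover every well-conditioned $\Sigma$.

## Appendix A

**Proof of Lemma 1.** For any matrix, $G_{t+t'}\le G_tG_{t'}$ entrywise. We first find $t_0=t_0(K)$ with $\|G_{t_0}(I-Q)\|_*\le1/4$. Under Assumption 2, this follows from $\|I-Q\|_*\le1-1/(4K)$.

Under Assumption 3, we adapt a standard argument for Jaffard's inversion theorem [27]. Put $\alpha=D+1/K$ and $J(A)=\max_{i,j}(1+|i-j|)^\alpha|A_{ij}|$. Singling out the longest step of each path gives

$$J(A_1\cdots A_n)\le n^\alpha\sum_lJ(A_l)\prod_{l'\ne l}\|A_{l'}\|_*. \tag{A1}$$

Suppose that $\|A\|_2\le1-c$ and $J(A)\le C$, and write $G_t=G_t(A)$. Every entry of $G_t$ is at most $(1-c)^t$. Fix $b\in(D/\alpha,1)$. A weighted geometric mean of this bound and the bound defining $J(G_t)$ yields

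$$\|G_t\|_*\le C(1-c)^{(1-b)t}J(G_t)^b .$$

By (A1), $J(G_{2t})\le CJ(G_t)^{1+b}$, so $\log J(G_{2^n})\le C(1+b)^n$. Since $1+b<2$, there is $t_0=t_0(K)$ with $\|G_{t_0}\|_*\le1/4$. For $0\le t'<t_0$, another application of (A1) gives $J(G_{nt_0+t'})\le C(n+1)^{\alpha+1}4^{-n}$. Hence $\sum_tJ(G_t)\le C$.

Apply this first, before rescaling, to $A=I-\Sigma/\|\Sigma\|_*$. The Neumann series shows that $J(Q)\le C$. Also $Q\succeq cI$, so the rescaling factor is bounded above and below. After rescaling, we may apply the argument to $A=I-Q$, which gives the required $t_0$.

In either case, for $\nu\le1$ we have $\|I-W\|_*\le1/3$ and $\|W-(I-Q)\|_*\le\nu$. Also $I-W\succ0$ and $(I-W)^{-1}=\Sigma-\nu I$. This proves (3), and the binomial series bounds $\|W^{1/2}\|_*$. Replacing the factors in a product one at a time gives

$$\|G_{t_0}(W)\|_*\le\tfrac14+t_02^{t_0}\nu\le\tfrac12\qquad\text{for }\nu=\frac1{4t_02^{t_0}} .$$

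Submultiplicativity bounds $\Gamma$. Finally, $\|W\|_2^{t_0}=\|W^{t_0}\|_2\le1/2$. $\square$

**Proof of Lemma 2.** We omit the index $i$. The mode $x_0$ of $q$ satisfies $|x_0|\le1$. Convexity of $V$ and integration by parts give

$$\mathbb E_q(x-x_0)^2\le\mathbb E_q[(x-x_0)(x+V'(x))]=1 .$$

Hence the median satisfies $|T(0,0)|\le1+\sqrt2$.

The family $q(x)e^{hx}$ increases with $h$ in likelihood ratio order. The law of $w=x-h$ has density proportional to $\phi(w)e^{-V(h+w)}$, and it decreases with $h$ because $V$ is convex. Thus $T$ is nondecreasing in $h$ and $T-h$ is nonincreasing in $h$.

Translations and exponential tilts preserve Gaussian convolutions of log-concave functions. Hence $e^{-V}$ is the convolution of a log-concave $g$ with $N(0,\nu)$. For $t\ge\nu$, let $e^{-V_t}$ be the convolution of $g$ with $N(0,t)$. For real $y$,

$$e^{V_t(y)-V_t(y+w)}=e^{-w^2/(2t)}\,\mathbb E\,e^{w(X-y)/t},$$

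where $X$ has density proportional to $g(x)e^{-(x-y)^2/(2t)}$. This density is $1/t$-strongly log-concave. Therefore, $\bar X=X-\mathbb EX$ satisfies $\mathbb E\bar X^2\le t$ and $\mathbb Ee^{\lambda\bar X}\le e^{t\lambda^2/2}$ for real $\lambda$ [28]. It follows that $0\le V_t''\le1/t$. For complex $|w|\le\sqrt t/2$, it also follows that

$$|\mathbb Ee^{w\bar X/t}-1|\le2\big(\mathbb E\cosh(|w|\bar X/t)-1\big)\le2(e^{1/8}-1)<\tfrac12 .$$

By Cauchy's estimate, $V_t$ extends holomorphically to $|\operatorname{Im}y|\le\sqrt\nu/4$, with $|V_t''|\le C/\nu$ there.

We represent $T$ by the heat flow transport of [29]. For $\tau\in[0,1]$, put $t(\tau)=\nu+1-\tau^2$ and

$$p_\tau(w)=\phi(w)\exp\big(V_{\nu+1}(h)-V_{t(\tau)}(h+\tau w)\big).$$

The heat equation gives $\partial_\tau p_\tau=\partial_w\big(p_\tau V'_{t(\tau)}(h+\tau w)\big)$. Hence the flow

$$w'(\tau)=-V'_{t(\tau)}(h+\tau w(\tau)),\qquad w(0)=\zeta,$$

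carries $p_0=\phi$ to $p_1$. The flow is increasing in $\zeta$, so $T(h,\zeta)=h+w(1)$. In particular, $\partial_\zeta T=\exp(-\int_0^1\tau V''_{t(\tau)}\,d\tau)\in(0,1]$.

The vector field is holomorphic and $C/\nu$-Lipschitz in the strip. By Gronwall's inequality, complex perturbations of $(h,\zeta)$ of size at most $c(\nu)$ keep $h+\tau w(\tau)$ within $\sqrt\nu/8$ of the real trajectory. Thus $T$ is holomorphic on a polydisc of radius $c(\nu)$ about every real point, and differs there from its central value by at most $1$. Cauchy's estimates complete the proof. $\square$
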